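# Wander, Then Polish: Optimal Budgets for Synthetic Data Bootstrapping with Pass/Fail Verifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative bootstrapping, a generator is repeatedly refitted to those of its own samples that a verifier accepts. Yang et al. (2025) asked how a budget of $C$ samples should be divided among the rounds, and proved that exponential growth is optimal for a Gaussian generator with a bell-shaped reward. We solve the same problem, up to logarithmic factors, for pass/fail verifiers whose acceptance region is convex and widens at a polynomial rate.

For a threshold verifier, the best constant or polynomial policy has failure rate $C^{-1/2}$. The best exponential policy has $C^{-3/4}$, even when retuned for each budget. The optimum is $C^{-1}$. In general the optimum is $1/(\sqrt C\,\rho(\sqrt C))$, where $\rho(s)$ is the inradius of the acceptance region within distance $s$ of the initial model. One policy attains this for all these verifiers: many rounds of a single sample, followed by about $\sqrt C$ rounds of $\sqrt C$ samples. If the policy may react to the run, the optimum for the threshold verifier becomes $\exp(-(1+o(1))\pi\sqrt{C/8})$.

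## 1 Introduction

Many post-training pipelines sample from a model, keep the outputs that pass a check, and fine-tune on them (Zelikman et al., 2022). Yang et al. (2025) studied how many samples to keep in each round. Their solvable example is a Gaussian generator with reward $\exp(-x^2/2\kappa^2)$. The update contracts toward a unique optimum, sampling noise is forgotten at a geometric rate, and the best policy grows exponentially. Their general theory also favors exponential growth.

A correctness check, like the one in their reasoning experiment, behaves differently. It gives the same reward to all acceptable outputs, so it stops influencing a model that almost always passes. How far can budget allocation reduce the failure rate under such a verifier, and is exponential growth still the right choice?

We keep the generator, the update and the objective of their example, and replace the reward by the indicator of a convex set. The failure rate is then governed by two statistics of the policy. The total sampling variance determines how likely the model is to finish near the boundary of the set. The number of large rounds determines how much such a model is improved. An exponential policy cannot make both large.

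Our contributions are as follows.

- For a threshold verifier, we determine the failure rate of every nondecreasing policy up to logarithmic factors (Section 3.2). Reaching failure rate $\varepsilon$ costs $\varepsilon^{-4/3}$ with the best exponential policy and $\varepsilon^{-1}$ with the best policy.
- For convex verifiers in any dimension, we prove a lower bound for all policies fixed in advance, and match it with a two-phase policy that needs no knowledge of the verifier (Section 4).
- For adaptive policies and the threshold verifier, we find the optimal cost with its leading constant: $(8/\pi^2+o(1))\ln^2(1/\varepsilon)$ (Section 4).

## 2 Related Work

**Bootstrapping with a Verifier.** Štrupl et al. (2021) and Ferbach et al. (2024) prove convergence of reward-guided retraining with infinitely many samples. Liu et al. (2026) give finite-sample guarantees that improve with the sample size. Besides Yang et al. (2025), the closest work is Yi et al. (2025). Their pass/fail verifier accepts a bounded window, so the update is again a contraction, and their error bound is a geometrically weighted sum of inverse sample sizes. We know of no earlier lower bound over all policies for unbounded acceptance regions.

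The general theorems of Yang et al. assume a reward gap comparable to the expected loss, and their convergence results also assume a bounded parameter space. These assumptions fail here. Our results therefore limit how far those theorems extend, without contradicting them.

**Sample Size Schedules.** Growing sample sizes are classical in Monte Carlo EM (Fort & Moulines, 2003). For hard regression tasks, Wang et al. (2026) find that a long small-batch phase followed by a late switch is best. Our policy has that shape for a different reason. In their scaling law, small batches buy more steps, and enlarging any batch lowers the loss. Here, enlarging the early batches while keeping all the steps raises the loss by a polynomial factor.

**Model Collapse and Random Walks.** Without a verifier, recursive fitting is a random walk whose error is governed by the sum of inverse sample sizes (Shumailov et al., 2023; Xu et al., 2025). Our optimal policy makes this sum as large as possible, up to a constant. Its first phase is a Gaussian version of the speedy walk of Kannan et al. (1997), who related the stationary rejection rate to the inradius. Our proofs also use Lindley's (1952) recursion, the last-iterate comparisons of Shamir & Zhang (2013) and Jain et al. (2019), and the small-deviation rate of Mogul'skii (1974).

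## 3 Problem Formulation and Preliminary Analysis

### 3.1 Problem Formulation

The generator is $\mathcal N(\theta,I_d)$. The verifier accepts $x$ when $x\in K$, where $K\subsetneq\mathbb R^d$ is closed and convex with nonempty interior. With $Z$ standard Gaussian, the expected reward and the failure rate are
$$r(\theta)=\mathbb P(\theta+Z\in K),\qquad p(\theta)=1-r(\theta).$$
We start from $\theta_0=0\in K$. Round $t$ has three steps.

> - **Generation:** draw independent samples from $\mathcal N(\theta_t,I_d)$.
> - **Selection:** keep those in $K$, until $n_t$ have been kept.
> - **Updating:** let $\theta_{t+1}$ be their mean, which is the maximum likelihood estimate.

A *policy* is a sequence $\mathbf n=(n_0,\dots,n_{T-1})$ of positive integers, of any length $T\ge1$, fixed in advance. Following problem (1) of Yang et al., with $T$ also free, we minimize
$$\mathcal E(\mathbf n)=\mathbb E\,p(\theta_T)\qquad\text{subject to}\qquad\sum_{t<T}n_t\le C.$$
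The two statistics that matter are
$$V=\sum_{t<T}\frac1{n_t},\qquad H=\max\{h\in\mathbb N:\ \text{at least $h$ rounds have } n_t\ge h\}.$$
They satisfy $V\le C$ and $1\le H\le\sqrt C$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\ln C$ that depend on $K$ but not on the policy.

### 3.2 Threshold Case Study

Let $d=1$ and $K=[0,\infty)$.

**Theorem 3.1.** *Every policy with budget at most $C$ satisfies*
$$\mathcal E(\mathbf n)=\tilde\Omega\!\left(\frac1{H\sqrt{1+V}}\right).$$
*For nondecreasing policies, $\tilde\Omega$ can be replaced by $\tilde\Theta$.*

All proofs are in Appendix A. The intuition is that, away from the threshold, nothing is rejected and $\theta_t$ is a random walk of total variance $V$. It finishes near the threshold with probability about $(1+V)^{-1/2}$. There, selection moves it inward by about $p(\theta_t)$ per round. The last unit of variance contains about $H$ rounds, which suffice to reduce $p$ to about $1/H$.

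The theorem gives the following rates, up to logarithmic factors. Each family is tuned separately for each budget.

| Policy family | Best failure rate | Budget for failure rate $\varepsilon$ |
|---|---|---|
| Constant or polynomial | $C^{-1/2}$ | $\varepsilon^{-2}$ |
| Exponential | $C^{-3/4}$ | $\varepsilon^{-4/3}$ |
| All policies | $C^{-1}$ | $\varepsilon^{-1}$ |

The first row and the lower bounds are special cases of Section 4.

For the second row, take $T=\lfloor\sqrt C\rfloor$ and $n_t=\lfloor T^{t/T}\rfloor$. Then $\Omega(T/\ln T)$ rounds have $n_t=1$, and $\Omega(T/\ln T)$ rounds have $n_t\ge T/4$. Hence $V$ and $H$ are both $\tilde\Omega(\sqrt C)$.

For the third row, use $\lfloor C/2\rfloor$ rounds of one sample and then $h=\lfloor\sqrt{C/2}\rfloor$ rounds of $h$ samples.

**More Data Can Hurt.** In the last policy, replace every single-sample round by a round of $n\le h$ samples, at no charge. The number of rounds and $H$ are unchanged, but $V$ falls to order $C/n$. The failure rate rises from $\tilde\Theta(1/C)$ to $\tilde\Theta(\sqrt n/C)$.

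## 4 Main Theoretical Results

We now allow any dimension. Let $\rho(s)$ be the radius of the largest ball in $K\cap B(0,s)$. Then $\rho$ is nondecreasing and $\rho(s)\le s$. Since $K$ is convex and contains $0$, the ratio $\rho(s)/s$ is nonincreasing.

**Assumption 4.1 (Widening Acceptance Region).** There are $c_0,\gamma>0$ such that, for every $x\in K$ and $s\ge1$, the set $K\cap B(x,s)$ contains a ball of radius $c_0s^\gamma$.

Convex cones with nonempty interior satisfy this with $\rho(s)\asymp s$, because $x+K\subseteq K$. For $d\ge2$ and $0<\gamma\le1$, the region
$$K_\gamma=\{(x_1,y):x_1\ge0,\ \|y\|\le x_1^\gamma\}$$
satisfies it with $\rho(s)\asymp s^\gamma$. To see this, fix $\sigma\ge1$, increase $x_1$ by $2\sigma$, and move $y$ toward $0$ by $\min(\|y\|,\sigma^\gamma)$. The ball of radius $\sigma^\gamma$ about the new point lies in $K_\gamma\cap B(x,4\sigma)$. Smaller scales follow by convexity.

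**Reward and Cost.** The assumption gives $\sup r=1$, so $\mathcal E$ is the gap to the optimal reward. It also gives $\inf_K r>0$. All iterates lie in $K$, so the expected number of generated samples is within a constant factor of $\sum_tn_t$. Charging for generation therefore changes none of the rates in Theorems 4.2–4.4.

**Theorem 4.2 (Lower Bound for Every Policy).** *Under Assumption 4.1, every policy with budget at most $C$ satisfies*
$$\mathcal E(\mathbf n)=\tilde\Omega\!\left(\frac1{H\,\rho(\sqrt{1+V})}\right).$$

We first apply this to the families studied by Yang et al., with $a\ge1$.

> - **Constant and polynomial policies:** $n_t=\lfloor a(1+t)^q\rfloor$, with $q=0$ and $q>0$ respectively.
> - **Exponential policies:** $n_t=\lfloor a(1+u)^t\rfloor$, with $u>0$.

**Theorem 4.3 (Limits of the Standard Families).** *Suppose Assumption 4.1 holds, and let $a,q,u,T$ depend on $K$ and $C$.*

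1. *The best constant policy and the best polynomial policy both have $\mathcal E=\tilde\Theta(C^{-1/2})$.*
2. *Every exponential policy has $\mathcal E=\tilde\Omega\big(1/(\sqrt C\,\rho(C^{1/4}))\big)$.*
3. *If $u$ is held fixed as $C\to\infty$, then $\mathcal E\ge(\ln C)^{-O(1)}$.*

The obstruction in part 2 is the inequality $HV\le4C$, which every exponential policy obeys. The following policy typically has $HV\asymp C^{3/2}$.

> **Two-phase policy:** let $M=\lfloor C/2\rfloor$ and $h=\lfloor\sqrt{C/2}\rfloor$. Before training, draw $\tau$ uniformly from $\{0,\dots,M-1\}$. Run $\tau$ rounds of one sample, then $h$ rounds of $h$ samples.

**Theorem 4.4 (Optimal Rate).** *Under Assumption 4.1,*
$$\min_{\mathbf n:\ \sum_tn_t\le C}\mathcal E(\mathbf n)=\tilde\Theta\!\left(\frac1{\sqrt C\,\rho(\sqrt C)}\right).$$
*The two-phase policy attains this rate on average over $\tau$, and hence for some fixed $\tau$.*

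For $K_\gamma$, the optimal budget is $\varepsilon^{-2/(1+\gamma)}$ up to logarithms, while exponential policies need at least $\varepsilon^{-4/(2+\gamma)}$. Every exponent in $[1,2)$ is thus the optimal cost exponent of some convex verifier in the plane.

These lower bounds come from the rare runs that end near the boundary, which a policy fixed in advance cannot avoid. Call a policy *adaptive* if $n_t$ and the decision to stop may depend on the whole past, subject to $\sum_tn_t\le C$ on every run.

**Theorem 4.5 (Optimal Rate for Adaptive Policies).** *For the threshold verifier, the infimum of $\mathbb E\,p(\theta_T)$ over adaptive policies is*
$$\exp\!\left(-(1+o(1))\,\pi\sqrt{C/8}\right).$$
*This rate is attained by the constant choice $n_t=1$ together with a stopping rule.*

The results can be summarized as follows.

> - **Exponential growth** loses a power of the budget on cones and on every $K_\gamma$, however it is tuned.
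> - **Two constant phases** are optimal among policies fixed in advance, up to logarithmic factors.
> - **Adaptive stopping** reduces the cost for the threshold verifier from about $1/\varepsilon$ to order $\ln^2(1/\varepsilon)$. Adapting the sample sizes as well does not improve the leading constant.

## 5 Conclusion

Under a pass/fail verifier with a widening acceptance region, the best allocation uses sampling noise to carry the model away from the boundary, and suppresses that noise only at the end. The growth of the inradius determines how much can be gained.

Our results have several limits. They concern the Gaussian maximum likelihood loop and its expected reward, and do not bound other learning algorithms. They are asymptotic, with logarithmic powers that we have not optimized, and we report no experiments. The bound for exponential policies is shown to be tight only for the threshold verifier.

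## References

Ferbach, D., Bertrand, Q., Bose, A. J., and Gidel, G. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*, 2024.

Fort, G. and Moulines, E. Convergence of the Monte Carlo expectation maximization for curved exponential families. *Annals of Statistics*, 31, 2003.

Jain, P., Nagaraj, D., and Netrapalli, P. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

Kannan, R., Lovász, L., and Simonovits, M. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11, 1997.

Lindley, D. V. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48, 1952.

Liu, C., Dong, Y., Shen, Y., and Lei, Q. A task-centric theory for iterative self-improvement with easy-to-hard curricula. arXiv:2602.10014, 2026.

Mogul'skii, A. A. Small deviations in a space of trajectories. *Theory Probab. Appl.*, 19, 1974.

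Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

Shumailov, I., Shumaylov, Z., Zhao, Y., Gal, Y., Papernot, N., and Anderson, R. The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493, 2023.

Štrupl, M., Faccio, F., Ashley, D. R., Srivastava, R. K., and Schmidhuber, J. Reward-weighted regression converges to a global optimum. arXiv:2107.09088, 2021.

Wang, J., Li, B., Zhou, Z., Wang, M., Sun, Y., Zhang, J., Cai, X., and Wu, L. Fast catch-up, late switching: Optimal batch size scheduling via functional scaling laws. *ICLR*, 2026. arXiv:2602.14208.

Xu, S., He, H., and Cheng, G. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.

Yang, P., Feng, Y., Chen, Z., Wu, Y., and Li, Z. Spend wisely: Maximizing post-training gains in iterative synthetic data bootstrapping. *NeurIPS*, 2025. arXiv:2501.18962.

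Yi, B., Liu, Q., Cheng, Y., and Xu, H. Escaping model collapse via synthetic data verification: Near-term improvements and long-term convergence. arXiv:2510.16657, 2025.

Zelikman, E., Wu, Y., Mu, J., and Goodman, N. STaR: Bootstrapping reasoning with reasoning. *NeurIPS*, 2022.

## A Proofs

### A.1 Notations and Basic Estimates

Throughout, $C$ is a sufficiently large integer, and constants may depend on $K$. Put
$$L=\ln C,\qquad w=\sqrt{12dL},\qquad F=-\ln r,\qquad g=\sqrt{2\ln(1/p)}.$$
Note that $p\le F$.

**The update.** Let $Q_\theta$ be the law of a kept sample, and let $m(\theta)$ be its mean. Differentiating $r$ gives
$$m(\theta)=\theta-\nabla F(\theta),\qquad\nabla^2F(\theta)=I-\operatorname{Cov}(Q_\theta).$$
A convolution of log-concave functions is log-concave (Prékopa, 1973), so $F$ is convex. Hence $0\preceq\nabla^2F\preceq I$, and $m$ is 1-Lipschitz. Smoothness and convexity give, for all $x,z$,
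$$F(m(x))\le F(x)-\tfrac12\|\nabla F(x)\|^2\le F(z)+\tfrac12\|x-z\|^2-\tfrac12\|m(x)-z\|^2.\tag{1}$$
In particular, $\|\nabla F\|^2\le2F$. Summing (1) along the iterates of $m$, on which $F$ decreases, gives
$$F(m^k(x))\le F(z)+\frac{\|x-z\|^2}{2k}.\tag{2}$$

**Coupling with a free walk.** Generate each kept sample by its own rejection loop. Let $\theta_t+Z_{t,i}$ be the first proposal of the $i$-th loop, and let $\bar Z_t\sim\mathcal N(0,I/n_t)$ be the mean of the $Z_{t,i}$. Define $\xi_t$ and $e_t$ by
$$\theta_{t+1}=m(\theta_t)+\xi_t,\qquad\xi_t=\bar Z_t+e_t.$$
Both are centered given the past. If no first proposal is rejected, then $\theta_{t+1}=\theta_t+\bar Z_t$.

**Lemma A.1.** *The following hold, with (c) and (d) conditional on the past.*

- *(a) The function $g$ is 1-Lipschitz. Where $p\le1/2$, we have $\|\nabla F\|\le2pg$.*
- *(b) If $\theta\in K$ and $x\sim Q_\theta$, then $\|x-\theta\|$ is stochastically dominated by $\|Z\|$. In particular, $\|\nabla F(\theta)\|\le\sqrt d$.*
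- *(c) $\mathbb E\|\xi_t\|^2\le d/n_t$, and $\mathbb P(\|\xi_t\|>y)\le2d\,e^{-n_ty^2/(2d)}$.*
- *(d) $\mathbb E\|e_t\|^2=O(\sqrt{p(\theta_t)}/n_t)$.*

*Proof.* (a) Let $A=\{\theta+Z\notin K\}$ and $u=\mathbb E[Z\mid A]=\nabla p/p$. Jensen's inequality gives
$$e^{\|u\|^2}\le\mathbb E[e^{u\cdot Z}\mid A]\le e^{\|u\|^2/2}/p.$$
Thus $\|\nabla p\|\le pg$, which implies both claims.

(b) Use polar coordinates about $\theta$. Given the direction, the radius has the law of $\|Z\|$ conditioned on an interval starting at $0$.

(c) The first claim follows from $\operatorname{Cov}(Q_\theta)\preceq I$. By convexity of $F$,
$$\mathbb E_{Q_\theta}e^{u\cdot(x-m(\theta))}=\exp\!\big(\tfrac12\|u\|^2-F(\theta+u)+F(\theta)+u\cdot\nabla F(\theta)\big)\le e^{\|u\|^2/2}.$$
Apply the Chernoff bound to each coordinate of $\xi_t$.

(d) The vector $e_t$ is the centered mean of $n_t$ independent copies of $x-\theta_t-Z$. Each copy vanishes unless its first proposal is rejected, and has bounded fourth moment by (b). Apply Cauchy–Schwarz. ∎

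**Depth.** For a nonempty closed convex set $S\ne\mathbb R^d$, let
$$D_S(y)=\min_{\|\nu\|=1}\ \sup_{x\in S}\ \nu\cdot(y-x),$$
and let $\nu_S(y)$ be a measurably chosen minimizer. The function $D_S$ equals $\operatorname{dist}(y,S^c)$ on $S$ and is negative outside $S$. By its definition,
$$D_S(y+z)\le D_S(y)+\nu_S(y)\cdot z\qquad\text{for all }y,z.\tag{3}$$

Write $\delta=D_K$, and call $z$ *deep* if $\delta(z)\ge w$. Since $\mathbb P(\|Z\|\ge w)\le2dC^{-6}$, deep points have $F\le C^{-5}$. By Assumption 4.1, every point of $K$ is within distance $\lambda$ of a deep point, where $\lambda=(w/c_0)^{1/\gamma}=\tilde O(1)$.

Call a stretch of rounds *tame* if every first proposal and every kept sample is within distance $w$ of the current $\theta_t$. By Lemma A.1(b), tameness fails with conditional probability at most $C^{-4}$. In a tame round,
$$\delta(\theta_t)\ge w\ \Rightarrow\ \theta_{t+1}=\theta_t+\bar Z_t,\qquad\quad\delta(\theta_t)<w\ \Rightarrow\ \delta(\theta_{t+1})\le2w.\tag{4}$$

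### A.2 The Lower Bound

We compare the depth with a one-dimensional reflected walk.

**Lemma A.2.** *Let $0<\eta\le1$ and $\sigma,b\ge1$. Let $G_t$, for $s_0\le t<s_1$, be independent centered Gaussians of total variance $v\le2\sigma^2$. Suppose that, on an event $\mathcal G$, nonnegative variables $X_t$ satisfy*
$$X_{t+1}\le(X_t+G_t+\zeta_t)_+\quad\text{for all }t,\qquad\sum_{t=s}^{s_1-1}\zeta_t\le2\eta\quad\text{for all }s.$$
*Suppose also that either $X_{s_0}=0$, or $X_{s_0}\le b\sigma$ and $v\ge\sigma^2$. Then*
$$\mathbb P(X_{s_1}\le3\eta)\ge c_b\,\eta/\sigma-\mathbb P(\mathcal G^c),$$
*where $c_b>0$ depends only on $b$.*

*Proof.* Put $W_s=\sum_{t=s}^{s_1-1}G_t$ for $s_0\le s\le s_1$. Unrolling the recursion on $\mathcal G$ gives
$$X_{s_1}\le2\eta+\max\{X_{s_0}+W_{s_0},\ \max_sW_s\}.$$
The $W_s$ have the joint law of a Brownian motion $B$ observed at times in $[0,v]$, with $W_{s_0}=B(v)$. The reflection principle gives
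$$\mathbb P\big(\max_{[0,v]}B\le\eta\big)=\mathbb P(|B(v)|\le\eta),$$
$$\mathbb P\big(\max_{[0,v]}B\le\eta,\ B(v)\le-b\sigma\big)=\mathbb P(b\sigma\le B(v)\le b\sigma+2\eta).$$
Use the first identity when $X_{s_0}=0$ and the second otherwise. In each case the probability is at least $c_b\eta/\sigma$. ∎

*Proof of Theorem 4.2.* If $V\ge L$, let $t_1$ be the largest index with $\sum_{t\ge t_1}1/n_t\ge L$. Otherwise let $t_1=0$.

The rounds from $t_1$ onward have total variance at most $L+1$. At most $H$ rounds have $n_t>H$, and every other round contributes variance at least $1/H$. Hence
$$T-t_1\le H(L+2).\tag{5}$$

**Step 1: the model is often near the boundary at time $t_1$.** Let $z$ be a deep point with $\|z\|\le\lambda$. By (1) and Lemma A.1(c), for every $t$,
$$\mathbb E\|\theta_t-z\|^2\le\lambda^2+dV+1.$$
So at each fixed time, $\|\theta_t\|=O(\lambda\sqrt{1+V})$ with probability at least $1/2$.

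Since $\delta$ is 1-Lipschitz, the ball $B(\theta_t,\delta(\theta_t))$ lies in $K\cap B(0,2\|\theta_t\|+\delta(0))$. Because $\rho(s)/s$ is nonincreasing, there is a number $\Delta\ge1$ such that
$$\Delta=O\big(\lambda\,\rho(\sqrt{1+V})\big),\qquad\mathbb P(\delta(\theta_t)\le\Delta)\ge\tfrac12\quad\text{for every }t.$$

Let $t_0$ be the largest index with $\sum_{t_0\le t<t_1}1/n_t\ge\Delta^2$, or $0$ if there is none. Set
$$X_t=(\delta(\theta_t)-2w)_+,\qquad G_t=\nu_K(\theta_t)\cdot\bar Z_t.$$
The $G_t$ are independent $\mathcal N(0,1/n_t)$ variables, because each unit vector is determined by the past. By (3) and (4), tame rounds satisfy $X_{t+1}\le(X_t+G_t)_+$. Also $X_0=0$ for large $C$.

Condition on the past at time $t_0$, with $\delta(\theta_{t_0})\le\Delta$. Apply Lemma A.2 with $\sigma=\Delta$, $\eta=b=1$ and $\zeta_t=0$. Since $\Delta=\tilde O(\sqrt C)$, we obtain
$$\mathbb P(\delta(\theta_{t_1})\le3w)\ge\tfrac12\big(c_1/\Delta-C^{-4}\big)=\Omega(1/\Delta).\tag{6}$$

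**Step 2: the remaining rounds often leave a failure rate near $1/H$.** Put
$$\alpha=L^{-40d}/H,\qquad\eta=L^{-1/2},\qquad S=\{\theta:p(\theta)\le\alpha\}.$$
Then $\alpha\ge1/C$. The set $S$ is closed and convex, and it contains the deep points. It lies in $K$, because $p\ge1/2$ outside $K$.

Condition on the past at time $t_1$, with $\delta(\theta_{t_1})\le3w$. For $t\ge t_1$, redefine
$$X_t=D_S(\theta_t)_+,\qquad\nu_t=\nu_S(m(\theta_t)),\qquad G_t=\nu_t\cdot\bar Z_t.$$
Then $X_{t_1}\le3w$. If $V<L$, then $X_{t_1}=0$, since $0\notin S$ for large $C$.

Call round $t$ *clear* if $p(\theta_t)\le L^{-10}$. Let $\mathcal G$ be the event that, over the rounds $t\ge t_1$, both of the following hold:

1. Every partial sum of $\nu_t\cdot e_t\,\mathbf 1\{t\text{ clear}\}$ has absolute value at most $\eta/2$.
2. Every $\|\xi_t\|$ is at most $\sqrt{8d\ln L}$.

By Doob's inequality and Lemma A.1(d), the first condition fails with probability $O(L^{-5}(L+1)/\eta^2)=O(L^{-3})$. By Lemma A.1(c), the second fails with probability at most
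$$\sum_{t\ge t_1}2dL^{-4n_t}\le2dL^{-4}\sum_{t\ge t_1}\frac1{n_t}=O(L^{-3}).$$

We now check the recursion of Lemma A.2 on $\mathcal G$.

*Suppose round $t$ is not clear.* Lemma A.1(a,b) gives
$$g(\theta_{t+1})\le\sqrt{20\ln L}+\sqrt d+\sqrt{8d\ln L}<\sqrt{80d\ln L}.$$
So $p(\theta_{t+1})>\alpha$ and $X_{t+1}=0$.

*Suppose round $t$ is clear.* We claim that
$$D_S(m(\theta_t))\le X_t+12\alpha\sqrt L.\tag{7}$$
This is immediate if $m(\theta_t)\notin S$. Otherwise, write $p$ and $g$ for their values at $\theta_t$. Convexity and Lemma A.1(a) give
$$2\alpha\ge F(m(\theta_t))\ge F(\theta_t)-\|\nabla F(\theta_t)\|^2\ge p-4p^2g^2\ge p/2.$$
Thus $p\le4\alpha$, and $\|m(\theta_t)-\theta_t\|\le2pg\le8\alpha\sqrt{2L}$. This proves (7).

Now apply (3) at $m(\theta_t)$. In both cases $X_{t+1}\le(X_t+G_t+\zeta_t)_+$, where
$$\zeta_t=12\alpha\sqrt L+\nu_t\cdot e_t\,\mathbf 1\{t\text{ clear}\}.$$
By (5), the deterministic terms sum to at most $\eta$. On $\mathcal G$, every suffix sum of the other terms is at most $\eta$.

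Lemma A.2, with $\sigma=\sqrt L$ and $b=3\sqrt{12d}$, shows that $X_T\le3\eta$ with conditional probability $\Omega(1/L)-O(L^{-3})=\Omega(1/L)$. On that event, Lemma A.1(a) gives
$$g(\theta_T)\le\sqrt{2\ln(1/\alpha)}+3\eta.$$
Since $\ln(1/\alpha)\le L$, it follows that $p(\theta_T)=\Omega(\alpha)$. Combining this with (6),
$$\mathcal E(\mathbf n)=\Omega\Big(\frac{\alpha}{L\Delta}\Big)=\tilde\Omega\Big(\frac1{H\rho(\sqrt{1+V})}\Big).\qquad∎$$

### A.3 The Upper Bounds

The next two lemmas describe the final and the initial phase, respectively.

**Lemma A.3.** *If the last $h\ge1$ rounds each keep at least $h$ samples, then*
$$\mathcal E(\mathbf n)\le\tilde O(1/h)\;\mathbb P\big(\delta(\theta_{T-h})\le2w\big)+O(C^{-4}).$$

*Proof.* Condition on $\theta_{T-h}$, and suppose first that its depth exceeds $2w$. The remaining free walk has variance at most $1$ per coordinate. By Lévy's maximal inequality, it stays within $w$ of its start except with probability $2\,\mathbb P(\|Z\|\ge w)\le C^{-5}$. If the rounds are also tame, (4) shows inductively that the model follows this walk and ends at a deep point. The conditional failure rate is therefore $O(C^{-4})$.

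It remains to prove $\mathbb EF(\theta_T)=\tilde O(1/h)$ from any $\theta_{T-h}\in K$. Let $J$ be the largest integer with $2^{J+1}-1\le h$. Split the last $2^{J+1}-1$ rounds into consecutive blocks of lengths $2^J,2^{J-1},\dots,1$. Let $x_j$ be the model at the start of the block of length $2^j$, and let $y_j=m^{2^j}(x_j)$ be its noiseless continuation.

Since $m$ is 1-Lipschitz and the noise is centered,
$$\mathbb E\|x_{j-1}-y_j\|^2\le d\,2^j/h.$$
Applying (2) with $z=y_j$ gives $\mathbb EF(y_{j-1})\le\mathbb EF(y_j)+d/h$. Applying it with a deep point near $x_J$ gives $F(y_J)\le C^{-5}+2\lambda^2/h$. Finally, $\theta_T=y_0+\xi_{T-1}$, so smoothness gives $\mathbb EF(\theta_T)\le\mathbb EF(y_0)+d/(2h)$. Altogether,
$$\mathbb EF(\theta_T)\le C^{-5}+\frac{2\lambda^2+d(J+1)}h.\qquad∎$$

**Lemma A.4.** *If $n_t=1$ for all $t$ and $M=\lfloor C/2\rfloor$, then*
$$\frac1M\sum_{t<M}\mathbb P(\delta(\theta_t)\le2w)=\tilde O\big(1/\rho(\sqrt M)\big).$$

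*Proof.* Write $\rho=\rho(\sqrt M)$. The claim is trivial if $\rho<2w$. Otherwise choose a ball $B(z,\rho)\subseteq K\cap B(0,\sqrt M)$.

For any $\theta$, the point at distance $\rho/2$ from $z$ in the direction of $\nabla F(\theta)$ is deep. Comparing $\theta$ with that point by convexity gives
$$\nabla F(\theta)\cdot(\theta-z)\ge\tfrac\rho2\|\nabla F(\theta)\|+F(\theta)-C^{-5}.$$
Together with $\|\nabla F\|^2\le2F$, this yields
$$\|m(\theta)-z\|^2\le\|\theta-z\|^2-\rho\|\nabla F(\theta)\|+2C^{-5}.$$
The noise adds at most $d$ to the expected squared distance in each round. Summing over $2M$ rounds,
$$\rho\sum_{t<2M}\mathbb E\|\nabla F(\theta_t)\|=O(M).$$
On $K$, comparison with a nearby deep point gives $p\le F\le\lambda\|\nabla F\|+C^{-5}$. Therefore
$$\sum_{t<2M}\mathbb E\,p(\theta_t)=O(\lambda M/\rho).\tag{8}$$

Let $k=\lceil w^2\rceil\le M$, and suppose $\delta(\theta_t)\le2w$. The event
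$$\nu_K(\theta_t)\cdot(\bar Z_t+\dots+\bar Z_{t+k-1})<-2w$$
has conditional probability at least $\mathbb P(\mathcal N(0,1)<-2)>1/50$. By (3), it puts the free walk outside $K$, so some first proposal in these $k$ rounds is rejected. Hence
$$\mathbb P(\delta(\theta_t)\le2w)\le50\sum_{s=t}^{t+k-1}\mathbb E\,p(\theta_s).$$
Sum over $t<M$ and use (8). ∎

*Proof of Theorem 4.4.* The lower bound is Theorem 4.2 with $H\le\sqrt C$ and $V\le C$. For the upper bound, apply Lemma A.3 to the second phase, average over $\tau$, and use Lemma A.4. Changing the argument of $\rho$ by a constant factor changes its value by at most that factor. ∎

*Proof of Theorem 3.1.* Here $\rho(s)=s/2$, so Theorem 4.2 gives the lower bound.

If the policy is nondecreasing, Lemma A.3 applies with $h=H$. A rejected proposal is negative and its replacement is nonnegative. Hence $\theta_{t+1}\ge\theta_t+\bar Z_t$, and since all iterates are nonnegative,
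$$\theta_{T-H}\ge\max_{0\le s\le T-H}\ \sum_{t=s}^{T-H-1}\bar Z_t.$$

These sums have the law of a Brownian motion $B$ observed on a grid of $[0,v]$, where $v\ge V-1$. The grid has at most $C$ gaps, each of length at most $1$. Except with probability $C^{-4}$, the motion never exceeds its value at the left end of a gap by more than $w$ within that gap. Thus
$$\mathbb P(\theta_{T-H}\le2w)\le\mathbb P\big(\max_{[0,v]}B\le3w\big)+C^{-4}=O\big(w/\sqrt{1+V}\big).$$
The additive term in Lemma A.3 is negligible, because $H\sqrt{1+V}\le2C$. ∎

### A.4 The Standard Families

*Proof of Theorem 4.3.* Let $\bar n$ be the last sample size before rounding, so that $H\le\bar n$. Rounding reduces each size by a factor of at most $2$.

*Part 1.* If $q\le1$, then $n_t\ge\bar n(1+t)/(2T)$. Hence $V\le2T\ln(eT)/\bar n$ and $C\ge\bar nT/4$, so $H^2V\le8C\ln(eC)$. If $q>1$, then $V\le2\ln(eT)$, and the same inequality follows from $H^2\le C$. In both cases,
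$$H\rho(\sqrt{1+V})\le H\sqrt{1+V}=\tilde O(\sqrt C),$$
and Theorem 4.2 gives the lower bound. For the upper bound, take $T=\lfloor\sqrt C\rfloor$ with $n_t=T$ or $n_t=t+1$, and apply Lemma A.3 with $h=\lfloor T/2\rfloor$.

*Part 2.* Put $\Sigma=\sum_{t<T}(1+u)^{-t}$. Then $V\le2\Sigma$ and $C\ge\bar n\Sigma/2$. So $HV\le4C$, and $1+V\le5C/H$. Since $H\le\sqrt C$ and $\rho(s)/s$ is nonincreasing,
$$H\rho(\sqrt{1+V})\le H\,\frac{\sqrt{5C/H}}{C^{1/4}}\,\rho(C^{1/4})\le\sqrt{5C}\,\rho(C^{1/4}).$$
Apply Theorem 4.2.

*Part 3.* For fixed $u$, the budget forces $T=O(\ln C)$. Apply Theorem 4.2 with $H,V\le T$. ∎

### A.5 Adaptive Policies

*Proof of Theorem 4.5.* Fix $0<\beta<1/4$. Constants in this proof may depend on $\beta$. For $0\le v\le C$, define
$$\Lambda(v)=\pi\sqrt{\frac{(1+\beta)C-v}8},\qquad\ell(v)=\sqrt{2\Lambda(v)},\qquad\omega(v)=\frac\pi{2\ell(v)}.$$
Direct calculation gives
$$\Lambda'=-\omega^2/2,\qquad\omega\asymp C^{-1/4},\qquad0<\omega'/\omega=O(1/C).\tag{9}$$

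**Upper bound.** Take $n_t=1$. Let $\tau$ be the first $t\le C$ with $\theta_t\ge(1-\beta)\ell(t)$, or $\infty$ if there is none. Stop at $\min(\tau,C)$. Set
$$f_t(x)=\cos\big(\min\{\omega(t)|x|,\pi/2\}\big).$$
This function is nonincreasing in $|x|$, and $0\le f_{t+1}\le f_t$. On $\{\tau>t\}$ we have $f_t(\theta_t)\ge\beta$.

For $\theta\ge0$ and $X=\theta+Z$, the probability
$$\mathbb P\big(X\ge0\ \big|\ |X|=y\big)=(1+e^{-2\theta y})^{-1}$$
is nondecreasing in $y$. Conditioning on $X\ge0$ therefore cannot increase $\mathbb Ef_t(X)$. On $\{\tau>t\}$, it follows that
$$\begin{aligned}
\mathbb E[f_{t+1}(\theta_{t+1})\mid\theta_t]&\le\mathbb E_Z\cos\big(\omega(t)(\theta_t+Z)\big)+2\,\mathbb P(|Z|>\beta\ell(t))\\
&\le(1+C^{-2})\,e^{-\omega(t)^2/2}f_t(\theta_t).
\end{aligned}$$
Iterating this bound and using (9) gives $\mathbb P(\tau>t)=O(e^{\Lambda(t)-\Lambda(0)})$ for $t\le C$.

On $\{\tau=t\}$, the failure rate is at most $e^{-(1-2\beta)\Lambda(t)}$. Summing over $t$ and adding $\mathbb P(\tau>C)$,
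$$\mathbb E\,p(\theta_T)=O\big(Ce^{-(1-2\beta)\Lambda(0)}+e^{\Lambda(C)-\Lambda(0)}\big),\qquad\Lambda(C)=\pi\sqrt{\beta C/8}.\tag{10}$$

**Lower bound.** Consider any adaptive policy, and let $v_t=\sum_{s<t}1/n_s\le C$. Let $\psi(y)=\beta+\cos y$ on $[0,\pi]$, extended continuously by constants on both sides. Define
$$\varphi_v(x)=\psi\big(\omega(v)(x-2w)\big),\qquad Y_t=e^{-\Lambda(v_t)}\,\varphi_{v_t}(\theta_t)_+.$$

We show that $Y_t$ is a submartingale. It suffices to treat a round with $Y_t>0$. Condition on the past, and write $v=v_t$, $n=n_t$, $\omega=\omega(v)$ and $y=\omega(\theta_t-2w)$. Then $y<(1+\beta)\pi/2\le5\pi/8$. We use three estimates.

1. By (9), $\varphi_{v+1/n}\ge\varphi_v-O(1/(Cn))$ everywhere.
2. The function $\varphi_v$ is maximal on $(-\infty,2w]$. So (4) gives $\varphi_v(\theta_{t+1})\ge\varphi_v(\theta_t+\bar Z_t)$, except with probability $C^{-4}$.
3. The function $\psi$ is nonincreasing, and it is at least $\beta+\cos$ on $(-\infty,\pi]$. Hence
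$$\mathbb E\,\psi(y+\omega\bar Z_t)\ge\beta+e^{-\omega^2/(2n)}\cos(y_+)-2\,\mathbb P(\omega\bar Z_t>3\pi/8).$$
The last probability is $e^{-\Omega(\sqrt C)}$.

Since $n\le C$, these estimates combine to give
$$\mathbb E\,\varphi_{v+1/n}(\theta_{t+1})\ge e^{-\omega^2/(2n)}\varphi_v(\theta_t)+\beta\big(1-e^{-\omega^2/(2n)}\big)-O\Big(\frac1{Cn}\Big).$$
The middle term has order $1/(\sqrt C\,n)$, so it exceeds the error term. Also $\Lambda(v)-\Lambda(v+1/n)\ge\omega^2/(2n)$ by (9). Thus $Y_t$ is a submartingale. Since $T\le C$, optional stopping gives
$$\mathbb EY_T\ge Y_0\ge e^{-\Lambda(0)}.$$

If $Y_T>0$, then $\theta_T\le2w+(1+\beta)\ell(v_T)\le(1+2\beta)\ell(v_T)$. The standard lower bound on the Gaussian tail gives
$$p(\theta_T)\ge C^{-1}e^{-(1+5\beta)\Lambda(v_T)}\ge(2C)^{-1}e^{-5\beta\Lambda(0)}\,Y_T.$$
Consequently,
$$\mathbb E\,p(\theta_T)\ge(2C)^{-1}e^{-(1+5\beta)\Lambda(0)}.\tag{11}$$

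Take logarithms in (10) and (11) and divide by $\sqrt C$. Letting $C\to\infty$ and then $\beta\to0$ proves the theorem. ∎
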